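# Nonparametric Identification of Differentiated Products Demand from Micro Data on a Single Good

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demand for differentiated products is usually identified by inverting $J$ quantities to recover $J$ demand shocks. We ask what the micro data model of Berry and Haile (2024) delivers when all prices are observed but purchases are recorded for only one good. We assume $J$ continuous consumer attributes, shocks that range over an open connected set at each price, and the usual price instruments. The purchases of one good then identify its demand and, up to a linear normalization, all $J$ shocks. This holds provided that demand has no local period and satisfies no identity in two explicit families. For analytic additive random utility models, the proviso fails exactly when two other options enter through a logit inclusive value, and identification can then fail as well. In mixed logit and probit models with a random price coefficient, finite mean tastes, and continuously distributed prices, the exception never occurs. There the same data also identify every rival's demand, with the distribution of tastes unknown.

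## 1 Introduction

Detailed purchase data often come from a single seller. A firm knows who its customers are, can compare them with the local population, and can see its rivals' prices. It seldom knows what its rivals sell, or to whom. This appears fatal for demand estimation. Demand for one good depends on the latent demand shocks of all $J$ goods, and since Berry (1994) and Berry, Levinsohn, and Pakes (1995) the way to hold these shocks fixed has been to recover them from $J$ quantities. Are the other quantities still needed when one has micro data? Or can the purchases of one good by many kinds of consumers take the place of the purchases of many goods?

We study these questions in the model of Berry and Haile (2024), henceforth BH. A consumer with attributes $z\in\mathbb R^J$ in market $t$ buys the observed good with probability

$$s_t(z)=\sigma\big(g(z)+\xi_t,\;p_t\big).$$

The functions $g$ and $\sigma$ are unknown, $\xi_t\in\mathbb R^J$ is latent, and prices $p_t$ are endogenous. In BH, $\sigma$ has $J$ components and is invertible in the index $g(z)+\xi_t$. Consumers who face the same prices and have the same choice probabilities therefore have the same index, and the proofs proceed by matching such consumers across markets. Here $\sigma$ is a scalar. Equal choice probabilities place two indices only on a common hypersurface, so there is no such match.

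The multinomial logit shows that the difficulty is real. There the odds against the observed good are

$$\frac{1-s_t(z)}{s_t(z)}=\sum_{j=1}^J e^{g_j(z)}\,e^{\xi_{jt}-\alpha p_{jt}}.\tag{1}$$

This is a factor model, and its factors can be mixed without changing the data. We show that among analytic additive random utility models, logit structure is the only obstacle.

We have three main results. First, without assuming utility maximization, we show that one good identifies $g$, all $J$ shocks, and its own demand (Theorem 1). We replace invertibility with two much weaker conditions: $\sigma$ must not repeat itself on an open set, and it must not be constant along an affine or exponential vector field. The instruments are those of BH. The attributes, and the shocks given prices, must range over open connected sets, but these sets can be arbitrarily small.

Second, we determine exactly when an analytic additive random utility model meets these two conditions (Theorem 2). It does so unless two of the other options affect the observed good only through a logit inclusive value. If there is such a pair and $g$ is bounded, identification fails even when the shocks are known to be mean independent of prices. With continuously distributed prices, any latent heterogeneity in a linear price coefficient rules such pairs out.

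Third, if the analytic random utility model is maintained, has no such pair, and has mean utility linear in price, then the whole demand system is identified (Theorem 3). This includes the market shares of goods whose sales are never observed. Unlike the first two results, this one extrapolates beyond the observed range of the index.

The closest work is BH, from which we take the model and the final instrumental variables step. Later work on this model and its market-level counterpart (Berry and Haile (2014)) also observes and inverts the full vector of shares. Examples include Chen (2025), Borusyak, Chen, Hull, and Lei (2026), and Grigorian (2026). With market-level data and missing or coarse shares, Bugni, Horowitz, and Zhang (2026) and Deiana and Lai (2026) obtain partial identification of parametric models.

There is also an older literature on partially observed choices, including Poirier (1980). In particular, one choice probability is known to determine all the others in an additive random utility model when the systematic utilities are *observed* and vary freely (Thompson (1989), Fosgerau and Ranjan (2017)). We use that idea at the end of the proof of Theorem 3. Our problem is that the systematic utilities are unknown functions of $z$ plus latent shocks correlated with prices. To our knowledge, identification from one good has not been studied in that setting.

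Section 2 describes the model and section 3 gives examples. The main results are in section 4. Section 5 considers variations, including a large support condition that restores identification for the logit. Section 6 draws lessons for practice and section 7 concludes.

## 2 Model and Features of Interest

### 2.1 Setup

Consumers choose among $J+1$ options. We label the observed one 0, whether or not it is the outside good, and measure prices and utilities relative to it. This relabeling is an invertible linear change in the usual prices and indices.

Market $t$ has prices $P_t\in\mathbb R^J$, instruments $W_t$, and demand shocks $\Xi_t\in\mathbb R^J$. Lowercase letters denote realizations. In every market, consumer attributes range over a set $\mathcal Z\subseteq\mathbb R^J$, and $s_t(z)$ is the fraction of consumers with attributes $z$ who choose good 0. The data are $(p_t,w_t,s_t(\cdot))$ for every market in a population. The population is a standard Borel probability space, and all functions are Borel.

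We condition throughout on non-price characteristics $X_t$ and on any further consumer observables, such as income. These may enter without restriction, and $\Xi_t$ is measured from its mean given $X_t$. Thus "demand" below is what BH call conditional demand: the response of purchases in a given market to a change in prices, with $X_t$ and $\Xi_t$ held fixed.

### 2.2 Core Assumptions

**Assumption 1 (Index).** *$s_t(z)=\sigma(g(z)+\xi_t,p_t)$, where $g:\mathcal Z\to\mathbb R^J$ and $\sigma$ is real valued.*

Demand for good 0 in market $t$ at counterfactual prices $p$ is then $\sigma(g(z)+\xi_t,p)$. Let $\mathcal P$ be the set of realized price vectors. For $p\in\mathcal P$, define

$$\mathcal U=g(\mathcal Z),\qquad \mathcal V_p=\{\xi_t:p_t=p\},\qquad \mathcal G_p=\mathcal U+\mathcal V_p .$$

**Assumption 2 (No Local Periods).** *Let $p\in\mathcal P$, and let $O$ and $O+c$ be nonempty open subsets of $\mathcal G_p$. If $\sigma(\gamma+c,p)=\sigma(\gamma,p)$ for all $\gamma\in O$, then $c=0$.*

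Invertibility would require $c=0$ whenever this equality holds at a single point. No continuous scalar function can meet that requirement on an open set when $J\ge2$. Assumption 2 requires $c=0$ only when the equality holds on a whole open set.

### 2.3 Technical Conditions

**Assumption 3 (Technical Conditions).**

*(i) $\mathcal Z$ is nonempty, open, and connected.*

*(ii) $g$ is injective and continuously differentiable, with nonsingular Jacobian.*

*(iii) For each $p\in\mathcal P$, $\mathcal V_p$ is open and connected.*

*(iv) For each $p\in\mathcal P$, $\sigma(\cdot,p)$ is continuously differentiable on $\mathcal G_p$.*

Part (iii) takes the place of the nondegeneracy and common choice probability conditions in the 2022 version of BH.

We write $\nabla\sigma$ for the gradient in $\gamma$ and $e_j$ for the $j$th unit vector. For real or complex vectors, $a\cdot b=\sum_j a_jb_j$. Assumptions 2 and 3 imply that, for $c\in\mathbb C^J$,

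$$\nabla\sigma(\gamma,p)\cdot c=0\ \text{ on a nonempty open set}\quad\Longrightarrow\quad c=0.\tag{2}$$

Otherwise a small multiple of the real or imaginary part of $c$ would be a nonzero local period.

### 2.4 Normalization

A *structure* consists of $g$, $\sigma$, and a shock $\xi_t$ for each market. Two structures are *equivalent* if they generate the same $s_t(\cdot)$ in every market. A feature is identified if it is the same in all equivalent structures that satisfy the maintained assumptions.

For invertible $B$, replacing $(g,\xi_t)$ with $(Bg+d,B\xi_t)$ can be undone inside $\sigma$ and leaves demand unchanged. We therefore seek $g$ and $\xi_t$ only up to this normalization.

### 2.5 Random Utility

Our first theorem does not use the following assumption. The next two do.

**Assumption 4 (Analytic Random Utility).** *A consumer with index $\gamma$ chooses the option with the highest utility. The utility of option $j\ge1$, net of that of option 0, is $\gamma_j-\eta_j(p)$. The distribution of the random vector $\eta(p)$ depends only on $p$, and*

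$$\sigma(\gamma,p)=\Pr\big(\eta_j(p)>\gamma_j\text{ for all }j\big)$$

*is real analytic in $\gamma$ on $\mathbb R^J$.*

Under this assumption $\eta(p)$ has the density $(-1)^J\partial_1\cdots\partial_J\sigma(\cdot,p)$, so ties have probability zero.

**Definition.** Distinct options $j,k\ge1$ form a *logit pair* if there are constants $\lambda_j,\lambda_k>0$ and a function $C(p)>0$ such that, for every $p\in\mathcal P$, $\sigma(\gamma,p)$ depends on $(\gamma_j,\gamma_k)$ only through

$$e^{\lambda_j\gamma_j}+C(p)\,e^{\lambda_k\gamma_k}.\tag{3}$$

## 3 Examples from the Literature

Many applications use utilities of the form

$$u_{ijt}=g_j(z_{it})+\xi_{jt}-\alpha_{it}p_{jt}+\nu_{ijt}+\epsilon_{ijt}.\tag{4}$$

Here $\nu_{ijt}$ collects random tastes for non-price characteristics. The distribution of $(\alpha,\nu,\epsilon)$ is the same for all $z$ and $t$, and $\epsilon$ is independent of $(\alpha,\nu)$. The vector $\epsilon$ is either i.i.d. type-1 extreme value (mixed logit) or nonsingular normal (mixed probit).

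Both cases satisfy Assumption 4, whatever the distribution of $(\alpha,\nu)$. In the mixed logit,

$$\sigma(\gamma,p)=E\Big[\big(1+\textstyle\sum_j e^{\gamma_j+\mu_j(p)}\big)^{-1}\Big],\qquad \mu_j(p)=\nu_j-\nu_0-\alpha p_j.\tag{5}$$

The integrand is holomorphic and bounded by one on the region where $|\operatorname{Im}\gamma_j|<\pi/2$ for all $j$, so $\sigma$ is analytic. In the mixed probit, $\sigma(\cdot,p)$ is the convolution of a bounded function with a normal density, and is again analytic.

In the plain logit, any two options other than 0 form a logit pair, with $C(p)=e^{\alpha(p_j-p_k)}$. In the nested logit, any two such options in the same nest form one. Richer models have none.

**Proposition 1.** *Under Assumption 4, each of the following conditions rules out logit pairs.*

*(a) $\eta_j(p)=\alpha p_j-\varepsilon_j$ for all $j$, where the joint distribution of $(\alpha,\varepsilon)$ does not depend on $p$, $\alpha$ is not almost surely constant, and $P_t$ has a density on $\mathbb R^J$.*

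*(b) At some $p\in\mathcal P$, $\eta(p)$ is normal.*

*(c) At some $p\in\mathcal P$, $\sigma$ has the form (5), each $e^{\mu_j(p)}$ has finite mean, and no difference $\mu_j(p)-\mu_k(p)$ with $j\neq k$ is almost surely constant.*

*Proof.* Suppose $j,k$ form a logit pair, and let $Y_1=e^{\lambda_j\eta_j(p)}$ and $Y_2=C(p)e^{\lambda_k\eta_k(p)}$. Sending the other indices to $-\infty$ shows that $\Pr(Y_1>y_1,Y_2>y_2)$ depends only on $y_1+y_2$ in the positive quadrant. The density of $(Y_1,Y_2)$ is the mixed distributional derivative of this function, so it too is almost everywhere a function of $y_1+y_2$. Hence $Y_1/(Y_1+Y_2)$ is uniform, a familiar property of such distributions (see McNeil and Nešlehová (2009)). Equivalently,

$$\lambda_j\eta_j(p)-\lambda_k\eta_k(p)-\ln C(p)\ \text{ is standard logistic for every }p\in\mathcal P.\tag{6}$$

This contradicts (b).

Under (a), put $q(p)=\lambda_jp_j-\lambda_kp_k$ and $\zeta=\lambda_j\varepsilon_j-\lambda_k\varepsilon_k$. By (6), $\alpha q(p)-\zeta$ has the same finite variance at all $p$, and $q(p)$ takes infinitely many values. Comparing two of these values shows that $\alpha$ and $\zeta$ have finite variance. So $\operatorname{Var}(\alpha q-\zeta)$ is a polynomial in $q$ whose coefficient on $q^2$ is $\operatorname{Var}(\alpha)$. Because this polynomial is constant, $\operatorname{Var}(\alpha)=0$, a contradiction.

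Under (c), put $x_l=e^{\gamma_l}$, $M_l=e^{\mu_l(p)}$, and $H=1+\sum_lx_lM_l$. By (3) and (5),

$$\frac{E[M_k/H^2]}{E[M_j/H^2]}=\frac{C\lambda_kx_k^{\lambda_k-1}}{\lambda_jx_j^{\lambda_j-1}}.$$

The left side tends to $E[M_k]/E[M_j]$ however $x$ approaches zero, so $\lambda_j=\lambda_k=1$. As a function of $x$, $\sigma$ is then constant in the direction $Ce_j-e_k$. Its second derivative in that direction is $2E[(CM_j-M_k)^2/H^3]$. Thus $M_k=CM_j$ almost surely, a contradiction. $\square$

## 4 Identification

We first show that two different index functions can fit the same data only if $\sigma$ has a symmetry of a special form. Instruments then complete the identification of demand for good 0. Next we find all such symmetries in analytic random utility models. Finally we turn to the other goods.

### 4.1 Key Lemmas

Consider vector fields of the two forms

$$F(\gamma)=A\gamma\quad(0\ne A\in\mathbb R^{J\times J}),\qquad\qquad F(\gamma)=e^{m\cdot\gamma}a\quad(m,a\in\mathbb C^J\setminus\{0\}).$$

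We call such an $F$ an *affine* or *exponential symmetry* of $\sigma$ if, for every $p\in\mathcal P$, there is a vector $b_p\in\mathbb C^J$ such that

$$\nabla\sigma(\gamma,p)\cdot\big(F(\gamma)+b_p\big)=0\tag{7}$$

on some nonempty open subset of $\mathcal G_p$.

**Assumption 5 (No Symmetry).** *$\sigma$ has no affine or exponential symmetry.*

This excludes only the solutions of two finite-dimensional families of first-order differential equations. We impose it on the true structure alone, and not on the alternatives with which it is compared.

The role of these two families comes from the following question. Suppose we move each consumer's index $u$ slightly in a direction $\phi(u)$, and each market's shock $v$ in a direction $\psi(v)$. When does this leave all the data unchanged to first order? For $p\in\mathcal P$ and nonempty open sets $U\subseteq\mathcal U$ and $V\subseteq\mathcal V_p$, let $\mathcal L_p(U,V)$ be the vector space of pairs of continuous maps $\phi:U\to\mathbb R^J$ and $\psi:V\to\mathbb R^J$ satisfying

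$$\nabla\sigma(u+v,p)\cdot\big(\phi(u)+\psi(v)\big)=0\qquad\text{for all }(u,v)\in U\times V.\tag{8}$$

This space always contains the constant pairs $(c,-c)$.

**Lemma 1.** *Under Assumptions 1–3, $\dim\mathcal L_p(U,V)\le J^2$. For $(\phi,\psi)\in\mathcal L_p(U,V)$, the map $\phi$ determines $\psi$, both maps are infinitely differentiable, and $(\partial_l\phi,-\partial_l\psi)\in\mathcal L_p(U,V)$ for each $l$.*

*Proof.* If $\phi=0$, then $\nabla\sigma\cdot\psi(v)=0$ on $U+v$, so $\psi(v)=0$ by (2). By linearity, $\phi$ determines $\psi$.

Fix $v_0\in V$. By (2) there are $u_1,\dots,u_J\in U$ such that the vectors $\nabla\sigma(u_i+v,p)$ form a basis at $v=v_0$, and hence for all $v$ in a neighborhood $V_0$ of $v_0$. Suppose $\phi(u_i)=0$ for every $i$. Then (8) gives $\psi=0$ on $V_0$. For any $u\in U$ it follows that $\nabla\sigma\cdot\phi(u)=0$ on $u+V_0$, so $\phi(u)=0$. Thus the $J^2$ numbers in $\phi(u_1),\dots,\phi(u_J)$ determine the pair.

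Because $(u+h)+(v-h)=u+v$, for small $h$ we have

$$\nabla\sigma(u+v,p)\cdot\big(\phi(u+h)+\psi(v-h)\big)=0.\tag{9}$$

Take open balls $U'$ and $V'$ whose closures lie in $U$ and $V$. Integrate (9) against smooth densities for $h$ whose supports shrink to zero. This gives smooth elements of $\mathcal L_p(U',V')$ that converge pointwise to the restriction of $(\phi,\psi)$. The smooth elements of $\mathcal L_p(U',V')$ form a finite-dimensional space, which is closed under pointwise limits. So $\phi$ and $\psi$ are smooth. Differentiating (9) in $h_l$ at $h=0$ gives the last claim. $\square$

The next lemma is the central step. Its second half uses the classical argument that finite-dimensional spaces closed under differentiation consist of exponential polynomials (compare Anselone and Korevaar (1964)).

**Lemma 2.** *Let $(g,\sigma,\xi_t)$ and $(\tilde g,\tilde\sigma,\tilde\xi_t)$ be equivalent structures satisfying Assumptions 1–3. If the first satisfies Assumption 5, then $\tilde g=Bg+d$ for an invertible matrix $B$ and a vector $d$.*

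*Proof.* The map $T=\tilde g\circ g^{-1}$ is a $C^1$ diffeomorphism from $\mathcal U$ onto $\tilde{\mathcal U}$. Fix $p\in\mathcal P$. By equivalence, for each $v\in\mathcal V_p$ there is a point $R_p(v)\in\tilde{\mathcal V}_p$ with

$$\sigma(u+v,p)=\tilde\sigma\big(T(u)+R_p(v),p\big)\qquad\text{for all }u\in\mathcal U.\tag{10}$$

Assumption 2 for $\tilde\sigma$ makes this point unique. In particular, $\tilde\xi_t=R_{p_t}(\xi_t)$.

*Step 1: $R_p$ is $C^1$ on some open ball $O_p\subseteq\mathcal V_p$.* Write $\tilde{\mathcal V}_p$ as a countable union of compact sets $K_n$. Suppose $v_i\to v\in\mathcal V_p$ with $R_p(v_i)\in K_n$. Every limit point of $R_p(v_i)$ satisfies (10) at $v$, and so equals $R_p(v)$. Hence $R_p^{-1}(K_n)$ is closed in $\mathcal V_p$, and the restriction of $R_p$ to it is continuous. By Baire's theorem one of these sets contains an open ball. Let $v_0$ be its center.

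By (2) for $\tilde\sigma$, we can choose $u_1,\dots,u_J$ so that the map $\tilde v\mapsto\big(\tilde\sigma(T(u_i)+\tilde v,p)\big)_{i\le J}$ has nonsingular Jacobian at $R_p(v_0)$. By (10) and continuity, $R_p$ agrees near $v_0$ with the local inverse of this map composed with $v\mapsto\big(\sigma(u_i+v,p)\big)_{i\le J}$. This composition is $C^1$.

*Step 2: the second structure yields solutions of (8).* Treat gradients as rows. Differentiating (10) in $u$ and in $v$ gives, on $\mathcal U\times O_p$,

$$\nabla\sigma(u+v,p)=\nabla\tilde\sigma\;DT(u)=\nabla\tilde\sigma\;DR_p(v),$$

where $\nabla\tilde\sigma$ is evaluated at $(T(u)+R_p(v),p)$. If $DR_p(v)c=0$, then $\nabla\sigma\cdot c=0$ on $\mathcal U+v$, so $c=0$. Thus $DR_p(v)$ is invertible, and for every $c\in\mathbb R^J$,

$$\big(DT(\cdot)^{-1}c,\;-DR_p(\cdot)^{-1}c\big)\in\mathcal L_p(\mathcal U,O_p).\tag{11}$$

*Step 3: the solutions common to all prices are constant.* Let $\mathcal F$ be the space of maps $\phi$ on $\mathcal U$ that have, for every $p$, a partner $\psi_p$ with $(\phi,\psi_p)\in\mathcal L_p(\mathcal U,O_p)$. By Lemma 1, $\mathcal F$ is finite dimensional, and $\partial_1,\dots,\partial_J$ are commuting linear operators on it and on its complexification.

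Suppose one of these operators has a nonzero eigenvalue. The corresponding eigenspace is invariant under the others, so it contains a common eigenvector $\phi$. Thus $\partial_l\phi=m_l\phi$ for all $l$, with $m\ne0$. Since $\mathcal U$ is connected, $\phi(u)=e^{m\cdot u}a$ with $a\neq0$. Both $-\partial_l\psi_p$ and $m_l\psi_p$ are partners of $m_l\phi$, so they are equal. Hence $\psi_p(v)=e^{-m\cdot v}b_p$ on $O_p$. Multiplying (8) by $e^{m\cdot v}$ gives (7) on $\mathcal U+O_p$ with $F(\gamma)=e^{m\cdot\gamma}a$. This contradicts Assumption 5.

Every $\partial_l$ is therefore nilpotent on $\mathcal F$, so $\mathcal F$ consists of polynomial maps. If one of them is nonconstant, repeated differentiation yields an element $\phi(u)=Au+a$ with $A\ne0$. The partner of the constant $\partial_l\phi=Ae_l$ is $-Ae_l$, so $\partial_l\psi_p=Ae_l$ and $\psi_p(v)=Av+a_p$ for some vector $a_p$. Now (8) gives (7) with $F(\gamma)=A\gamma$ and $b_p=a+a_p$. This again contradicts Assumption 5.

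So $\mathcal F$ contains only constants. By (11), $DT$ is constant, and $T$ is affine. $\square$

With the index in hand, markets that share a price can be linked through overlapping ranges of the index. Chen's (2025) account of BH describes a similar linking step for the invertible case.

**Lemma 3.** *Let two equivalent structures satisfy Assumptions 1–3, with $\tilde g=Bg+d$. Then there is a function $r:\mathcal P\to\mathbb R^J$ such that $\tilde\xi_t=B\xi_t+r(p_t)$ for all $t$, and*

$$\tilde\sigma\big(B\gamma+d+r(p),p\big)=\sigma(\gamma,p)\qquad\text{for all }p\in\mathcal P,\ \gamma\in\mathcal G_p.$$

*Proof.* Fix $p$ and let $\rho(v)=R_p(v)-Bv$, with $R_p$ defined by (10). Then

$$\sigma(\gamma,p)=\tilde\sigma(B\gamma+d+\rho(v),p)\qquad\text{for }\gamma\in\mathcal U+v.$$

For $v'$ close to $v$, the open sets $\mathcal U+v$ and $\mathcal U+v'$ overlap, and the equation holds on the overlap with both $\rho(v)$ and $\rho(v')$. Assumption 2 for $\tilde\sigma$ gives $\rho(v)=\rho(v')$. So $\rho$ is locally constant on the connected set $\mathcal V_p$. Let $r(p)$ be its value. $\square$

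### 4.2 Identification of Demand for the Observed Good

The only remaining ambiguity is the function $r$. We remove it as BH do, with the conditions of Newey and Powell (2003).

**Assumption 6 (Instruments for Prices).** *(i) $\Xi_t$ is integrable and $E[\Xi_t\mid W_t]=0$. (ii) If $\Psi(P_t)$ is integrable and $E[\Psi(P_t)\mid W_t]=0$ almost surely, then $\Psi(P_t)=0$ almost surely.*

As usual with such conditions, the conclusions below hold for realized and counterfactual prices outside a set of probability zero.

**Theorem 1.** *Maintain Assumptions 1–3 and 6, and let the true structure satisfy Assumption 5. Then $g$ and the shocks $\xi_t$ are identified up to normalization. Demand for good 0, $\sigma(g(z)+\xi_t,p)$, is identified whenever $g(z)+\xi_t\in\mathcal G_p$. In particular, it is identified for all $z\in\mathcal Z$ whenever $\xi_t\in\mathcal V_p$.*

*Proof.* Take any equivalent structure. By Lemmas 2 and 3, $r(P_t)=\tilde\Xi_t-B\Xi_t$. This vector is integrable and has mean zero given $W_t$, so it is zero almost surely. Hence $\tilde\xi_t=B\xi_t$, and Lemma 3 gives

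$$\tilde\sigma\big(\tilde g(z)+\tilde\xi_t,p\big)=\tilde\sigma\big(B(g(z)+\xi_t)+d,p\big)=\sigma\big(g(z)+\xi_t,p\big).\qquad\square$$

### 4.3 The Exceptions under Random Utility

Under Assumption 4, $\sigma(\cdot,p)$ is a joint survival function. This leaves room for very few symmetries.

**Lemma 4.** *Let $S$ and $\tilde S$ be the survival functions of random vectors $\eta$ and $\tilde\eta$ with densities on $\mathbb R^J$. Suppose $\tilde S(B\gamma+d)=S(\gamma)$ for all $\gamma$, with $B$ invertible.*

*(i) $B$ is a permutation matrix times a positive diagonal matrix, and $\tilde\eta$ is distributed as $B\eta+d$.*

*(ii) If $\tilde S=S$ and $B$ is diagonal, then $B=I$ and $d=0$.*

*Proof.* If all coordinates of $h$ are positive, then $\tilde S(d-\tau Bh)=S(-\tau h)\to1$ as $\tau\to\infty$. This requires $Bh\ge0$. The same argument applies to $B^{-1}$. So $B$ maps the nonnegative orthant onto itself and permutes its extreme rays, which gives the stated form. The coordinatewise inequality $\eta>\gamma$ is then equivalent to $B\eta+d>B\gamma+d$, proving (i).

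In case (ii), the increasing map $x\mapsto B_{jj}x+d_j$ preserves the distribution of $\eta_j$. It fixes two distinct quantiles and so is the identity. $\square$

**Lemma 5.** *Let $S$ be a continuously differentiable survival function of a random vector $\eta$ with a density on $\mathbb R^J$. Suppose*

$$\nabla S(\gamma)\cdot\big(e^{m\cdot\gamma}a+b\big)=0\quad\text{on }\mathbb R^J,\tag{12}$$

*where $m,a,b\in\mathbb C^J$ and $m,a\ne0$. Then $m=\lambda_ke_k-\lambda_je_j$ for some $j\ne k$ and real $\lambda_j,\lambda_k>0$. Moreover, $S$ depends on $(\gamma_j,\gamma_k)$ only through $e^{\lambda_j\gamma_j}+Ce^{\lambda_k\gamma_k}$ for some $C>0$.*

*Proof.* By Lemma 4(ii), $S$ is not constant along any nonzero real direction. Taking real and imaginary parts, $\nabla S\cdot a$ is not identically zero. Hence $b\ne0$.

We examine (12) as all rivals but one become unattractive. Call $(h_n)$ a *$j$-sequence* if each $h_n\in\mathbb R^J$ has $j$th coordinate zero and all other coordinates tend to $-\infty$. Along such a sequence $S(\gamma+h_n)\to\Pr(\eta_j>\gamma_j)$ pointwise and boundedly. So for any $c\in\mathbb C^J$,

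$$\nabla S(\gamma+h_n)\cdot c\;\to\;-c_jf_j(\gamma_j)$$

in the sense of distributions, where $f_j$ is the density of $\eta_j$. Put $\theta_n=e^{m\cdot h_n}$ and evaluate (12) at $\gamma+h_n$.

- If $|\theta_n|\to\infty$ along a subsequence, dividing by $\theta_n$ and taking limits gives $a_j=0$.
- If $\theta_n\to\theta\in\mathbb C$ along a subsequence, then $(\theta a_je^{m\cdot\gamma}+b_j)f_j(\gamma_j)=0$ almost everywhere. The first factor is analytic and vanishes on a set of positive measure, so it vanishes identically. Since $m\ne0$, we get $\theta a_j=b_j=0$.

Take any $j$ with $a_j\ne0$. These two observations force $\theta_n\to0$ along every $j$-sequence. The coordinates of $h_n$ may diverge at any relative speeds, so

$$\operatorname{Re}m_l\ge0\ \text{ for all }l\ne j,\text{ strictly for at least one such }l.\tag{13}$$

Take any $k$ with $b_k\ne0$. Then $|\theta_n|\to\infty$ along every $k$-sequence, so

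$$\operatorname{Re}m_l\le0\ \text{ for all }l\ne k,\text{ strictly for at least one such }l.\tag{14}$$

By (14) some coordinate of $m$ has negative real part, and by (13) this coordinate can only be $j$. Likewise, $k$ is the unique coordinate with positive real part. Thus $j\ne k$, and $m$ determines both. It follows that $a=a_je_j$ and $b=b_ke_k$, and (12) becomes

$$\partial_kS=-(a_j/b_k)\,e^{m\cdot\gamma}\,\partial_jS.$$

Both derivatives are real and nonpositive, and $\partial_jS<0$ on some ball. On that ball $-(a_j/b_k)e^{m\cdot\gamma}$ must be real and positive. So $m$ is real and $-a_j/b_k>0$. With (13) and (14), this gives the stated form of $m$.

In the variables $x=e^{\lambda_j\gamma_j}$ and $y=e^{\lambda_k\gamma_k}$, the equation reads $\partial_yS=C\,\partial_xS$, with $C=-a_j\lambda_j/(b_k\lambda_k)>0$. Hence $S$ is constant along the segments on which $x+Cy$ is constant. $\square$

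**Theorem 2.** *Let the true structure satisfy Assumptions 1, 3, 4, and 6.*

*(a) Assumption 2 holds. Assumption 5 holds if and only if there is no logit pair.*

*(b) If there is no logit pair, the conclusions of Theorem 1 hold. The alternative structures need not satisfy Assumption 4.*

*(c) Suppose there is a logit pair, $g$ is bounded, and $W_t=P_t$. Then there is an equivalent structure satisfying Assumptions 1–4 and 6 whose index function is not an affine transformation of $g$. If $C(p)\ne C(p')$, the two structures imply different demand for good 0 at prices $p'$ in all markets with prices $p$, except possibly those whose shocks lie on one hyperplane.*

*Proof.* (a) By analyticity, a local period of $\sigma(\cdot,p)$ is a global one, and so is zero by Lemma 4(ii). Analyticity also extends any identity (7) to all of $\mathbb R^J$.

Suppose (7) holds with $F(\gamma)=A\gamma$. Taking real parts, we may assume that $b_p$ is real. The flow of the field $A\gamma+b_p$ has the form $\gamma\mapsto e^{\tau A}\gamma+d_\tau$, and it preserves $\sigma(\cdot,p)$. For small $\tau$ the diagonal entries of $e^{\tau A}$ are positive, so $e^{\tau A}$ is diagonal by Lemma 4(i) and equals $I$ by Lemma 4(ii). Thus $A=0$, and there is no affine symmetry.

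If there is an exponential symmetry, Lemma 5 applies at every $p$. The vector $m$ is common to all prices and determines $(j,k,\lambda_j,\lambda_k)$, so there is a logit pair. Conversely, a logit pair gives (7) with $F(\gamma)=e^{\lambda_k\gamma_k-\lambda_j\gamma_j}e_j$ and $b_p=-\lambda_je_k/(\lambda_kC(p))$.

(b) This follows from (a) and Theorem 1.

(c) Because $\mathcal U$ is bounded, we can choose $\tau>0$ with $e^{\lambda_ju_j}>\tau e^{\lambda_ku_k}$ on $\mathcal U$. Let $T$ alter only the $j$th coordinate of $u$, and let $R_p$ alter only the $k$th coordinate of $v$, according to

$$e^{\lambda_jT_j(u)}=e^{\lambda_ju_j}-\tau e^{\lambda_ku_k},\qquad e^{\lambda_kR_{p,k}(v)}=e^{\lambda_kv_k}+\frac{\tau}{C(p)}\,e^{\lambda_jv_j}.$$

Both maps are smooth and injective with nonsingular Jacobians, and $T$ is not affine. When (3) is evaluated at $T(u)+R_p(v)$, the two terms in $\tau$ cancel. Therefore

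$$\sigma\big(T(u)+R_p(v),p\big)=\sigma(u+v,p)\qquad\text{for all }u\in\mathcal U,\ v\in\mathbb R^J.$$

Let $r(p)=E[R_p(\Xi_t)\mid P_t=p]$ and define

$$\tilde g=T\circ g,\qquad\tilde\xi_t=R_{p_t}(\xi_t)-r(p_t),\qquad\tilde\eta(p)=\eta(p)-r(p).$$

Then $\tilde\sigma(\gamma,p)=\sigma(\gamma+r(p),p)$, so this structure is equivalent to the true one and satisfies Assumptions 1–4. The maps $R_p$ have a common Lipschitz constant, so $r$ is well defined and $\tilde\Xi_t$ is integrable. By construction $E[\tilde\Xi_t\mid P_t]=0$, which gives Assumption 6.

Now consider a market with prices $p$ and true shock $v$. At prices $p'$, true demand and the alternative demand are

$$\sigma\big(T(u)+R_{p'}(v),p'\big)\qquad\text{and}\qquad\sigma\big(T(u)+R_p(v)-r(p)+r(p'),p'\big).$$

Since $\sigma(\cdot,p')$ has no local period anywhere in $\mathbb R^J$, these agree for all $u\in\mathcal U$ only if $R_{p'}(v)-R_p(v)=r(p')-r(p)$. The $k$th coordinate of the left side is

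$$\frac1{\lambda_k}\ln\frac{1+\tau\omega/C(p')}{1+\tau\omega/C(p)},\qquad\omega=e^{\lambda_jv_j-\lambda_kv_k}.$$

When $C(p)\ne C(p')$, this is strictly monotone in $\omega$. Agreement is therefore possible for at most one value of $\lambda_jv_j-\lambda_kv_k$. $\square$

### 4.4 Identification of Demand for the Other Goods

So far the index is known only up to an affine map. To predict the choice between two rivals, we must learn which coordinate belongs to which rival and put the coordinates in common units. A standard restriction on prices does both.

**Assumption 7 (Mean Price Effects).** *$P_t$ has a density on $\mathbb R^J$. For each $p\in\mathcal P$, $\eta(p)$ is integrable and $E[\eta(p)]=\bar\alpha p+\kappa$, for an unknown scalar $\bar\alpha>0$ and an unknown vector $\kappa$.*

**Theorem 3.** *Maintain Assumptions 1, 3, 4, 6, and 7, and suppose the true structure has no logit pair. Then the choice probabilities of all $J+1$ options are identified, for every $z\in\mathcal Z$, in almost every market, at its realized prices and at almost every counterfactual $p\in\mathcal P$.*

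*Proof.* Take an equivalent structure satisfying the maintained assumptions. By Theorem 2(a), both structures satisfy Assumption 2 and the true one satisfies Assumption 5. The proof of Theorem 1 gives $\tilde g=Bg+d$ and $\tilde\xi_t=B\xi_t$. It also gives $\tilde\sigma(B\gamma+d,p)=\sigma(\gamma,p)$ on $\mathcal G_p$ for almost every $p$.

Analyticity extends the last equality to $\mathbb R^J$. By Lemma 4(i), $\tilde\eta(p)$ is distributed as $B\eta(p)+d$. Write $E[\tilde\eta(p)]=\tilde\alpha p+\tilde\kappa$. Taking means,

$$\tilde\alpha p+\tilde\kappa=\bar\alpha Bp+B\kappa+d$$

on a set of prices of positive Lebesgue measure. Hence $B=\beta I$, with $\beta=\tilde\alpha/\bar\alpha>0$. The vector of net utilities $\tilde g(z)+\tilde\xi_t-\tilde\eta(p)$ is therefore distributed as $\beta\big(g(z)+\xi_t-\eta(p)\big)$. A common positive factor does not change any choice. $\square$

**Corollary 1.** *Let the data come from the mixed logit or mixed probit model (4), with $g$ and the joint distribution of $(\alpha,\nu)$ unknown. Suppose that $(\alpha,\nu)$ has finite mean, $E[\alpha]>0$, and $\alpha$ is not almost surely constant. If $P_t$ has a density and Assumptions 3 and 6 hold, then micro data on any one good identify demand for all goods, in the sense of Theorem 3.*

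*Proof.* Assumptions 1 and 7 are immediate, and section 3 verified Assumption 4. Proposition 1(a) rules out logit pairs, so Theorem 3 applies. $\square$

## 5 Discussion

### 5.1 Can the Logit Be Rescued?

The alternative in Theorem 2(c) confines the shocks at each price to a half space. A researcher who knows that the shocks have full support can reject it. In fact, such knowledge makes Assumption 5 unnecessary whenever demand has bounded slope, as it does in the logit and nested logit.

**Theorem 4.** *Add to the maintained assumptions that $\mathcal V_{p^0}=\mathbb R^J$ at a given $p^0\in\mathcal P$, and suppose $\nabla\sigma(\cdot,p^0)$ is bounded. Then Lemma 2 and Theorem 1 hold without Assumption 5, and Theorem 3 holds even if there are logit pairs.*

The proof shows that the data reveal a norm on the index space, and then argues in the spirit of Mazur and Ulam (1932). The passage from a norm to an inner product follows Matveev and Troyanov (2012).

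*Proof.* By (2), $N(h)=\sup_{\gamma\in\mathbb R^J}|\nabla\sigma(\gamma,p^0)\cdot h|$ is a norm. Define $\tilde N$ in the same way for an equivalent structure. Full support gives

$$N\big(Dg(z)h\big)=\sup_{t:\,p_t=p^0}|\nabla s_t(z)\cdot h|=\tilde N\big(D\tilde g(z)h\big).$$

So $\tilde N$ is also a norm. With $T=\tilde g\circ g^{-1}$, each $DT(u)$ maps the unit ball of $N$ onto that of $\tilde N$. Let $\Sigma$ and $\tilde\Sigma$ be the covariance matrices of the uniform distributions on these balls. Then $DT(u)\,\Sigma\,DT(u)'=\tilde\Sigma$.

The map $x\mapsto\tilde\Sigma^{-1/2}T(\Sigma^{1/2}x)$ therefore has an orthogonal Jacobian everywhere. This map and its inverse are both locally 1-Lipschitz, so it preserves Euclidean distances locally and is locally affine. Since $\mathcal U$ is connected, $T$ is affine.

This is the conclusion of Lemma 2. The proofs of Theorems 1 and 3 used Assumption 5 and the absence of logit pairs only to reach that conclusion. $\square$

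### 5.2 Are Both Kinds of Symmetry Needed?

Outside Assumption 4, affine symmetries can matter. Let $J=2$ and $\sigma(\gamma,p)=\Lambda(\gamma_2-\gamma_1^2)$, where $\Lambda$ is the logistic distribution function. This $\sigma$ has no local period and no exponential symmetry, but it is constant along the affine field $(1,2\gamma_1)$. The maps

$$T(u)=(2u_1,\;u_2+3u_1^2),\qquad R(v)=\big(\tfrac12v_1,\;v_2-\tfrac34v_1^2\big)$$

satisfy $\sigma(T(u)+R(v),p)=\sigma(u+v,p)$, so the conclusion of Lemma 2 fails. Both maps are bijections of $\mathbb R^2$. Thus the example also shows that Theorem 4 needs its bound on the slope.

Assumption 5 is verifiable, in the sense that the data determine whether it holds. If one structure satisfies Assumptions 1–3 and 5, Lemmas 2 and 3 show that every equivalent structure satisfying Assumptions 1–3 arises from it by the change of variables $\gamma\mapsto B\gamma+d+r(p)$. This change carries symmetries to symmetries in both directions, with $r(p)$ absorbed into $b_p$.

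### 5.3 What About Other Outcomes?

Theorem 1 never uses the fact that $s_t(z)$ is a choice probability. It could be expected spending at one retailer, or the probability of buying any good in a group.

The proofs of Lemmas 1–3 and Theorem 1 also apply when $\sigma$ is vector valued. One replaces the gradient with the Jacobian and, where $J$ points $u_i$ are chosen, selects one component of the outcome at each point. If all $J$ quantities are observed, and $\sigma$ is invertible with almost everywhere nonsingular Jacobian, Assumptions 2 and 5 hold automatically. Under our support conditions, the invertible case is thus a special case.

## 6 Lessons for Applied Work

### 6.1 The Value of One Seller's Data

BH showed that variation across consumers can replace *instruments* for quantities. Our results show that the same variation can replace *observation* of all quantities but one. The researcher still needs rivals' prices, instruments for all prices, and the number of consumers of each type in each market.

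Simple specifications can be misleading here. The logit and nested logit are the models one might try first with limited data, yet they are the leading examples with logit pairs. A random price coefficient removes the exception.

### 6.2 What Does Not Follow

Theorem 3 uses analyticity to extend $\sigma$ beyond the observed range of the index. Estimates of rivals' shares may therefore be fragile when that range is narrow. Theorem 1 involves no such extrapolation, but it is a statement about population data, and we offer no rates of convergence. All our results retain the requirement of $J$ continuous consumer attributes.

The negative result in Theorem 2(c) also has limits. It assumes only mean independence between shocks and prices, and it leaves the effect of prices unrestricted. Full independence, a parametric index, or Assumption 7 might exclude the alternative we construct. We do not claim that the absence of logit pairs is necessary for the conclusion of Theorem 3.

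## 7 Conclusion

Holding $J$ demand shocks fixed requires enough information to tell markets apart in $J$ dimensions. That information has usually come from the quantities of $J$ goods. With an additive index and sufficiently rich micro data, it can come instead from the way purchases of one good vary across consumers. Under our support and instrument conditions, the only obstacle among analytic additive random utility models is a pair of other options that enter demand through a logit inclusive value.
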